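\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{{\mathbb R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\esum}{+_{\rm e}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ri}{{\rm ri}\kern.15em}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\tos}{\rightrightarrows}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc Superlinear Algorithms for Subanalytic Convex Problems\\
without Qualification Condition}
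\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We construct a splitting algorithm which approximates within $\eps$ a zero of
the extended sum of two maximal monotone operators on $\R^d$ with
$O(\log\log(1/\eps))$ evaluations of their resolvents. We assume that the
operators are globally subanalytic (for instance semialgebraic) and that their
extended sum is maximal and has a zero. The constant depends on the problem,
but the algorithm does not. No qualification, uniqueness or nondegeneracy
condition is needed, so every semidefinite program with an optimal solution is
covered. The order of convergence is greater than one, and no deterministic
algorithm keeps it bounded away from one over all subanalytic problems.
The same rate is obtained from function values and projections for solvable
subanalytic convex programs whose objective is finite and lower semicontinuous
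on the closed constraint set. Finally, on any subanalytic family of convex
functions from a compact convex set into $[0,1]$, the worst-case number of
values needed for $\eps$-minimization is $O((\log\log(1/\eps))^{2d})$.
All bounds count oracle calls, in exact arithmetic.

\medbreak\noindent
\textbf{Keywords:} maximal monotone operator, extended sum, splitting
algorithm, superlinear convergence, subanalytic set, oracle complexity.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:}
47J25, 47H05, 90C25, 90C60, 32B20.

\section{Introduction}

Let $f:\R^d\to\Rex$ be a proper lower semicontinuous convex function and let
$C$ be a closed convex set which meets its domain. The problem
\begin{equation}\label{un}
\mbox{minimize } f(x) \mbox{ subject to } x\in C
\end{equation}
is commonly solved by a splitting method, which handles separately the maximal
monotone operators $A=\partial\delta_C$ and $B=\partial f$, where $\delta_C$ is
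the indicator of $C$. Classical convergence theorems, such as Passty's
\cite{Pas79}, concern the zeros of $A+B$. In the absence of a qualification
condition there may be no such zero although (\ref{un}) is solvable.
By a theorem of Revalski and Th\'era \cite{RT02}, however, (\ref{un}) is always
equivalent to
\begin{equation}\label{basic}
0\in (A\esum B)(x),
\end{equation}
where $A\esum B$ is the \textit{extended sum}.

Lassonde and Nagesseur \cite{LN13} proposed a forward-backward algorithm for
(\ref{basic}) in Hilbert space. They proved its weak convergence in average,
without a rate, under two growth hypotheses: (H1) on the generated sequence and
(H2) on the approximate multipliers at the solutions. For the behavior of the
Douglas--Rachford method on unqualified problems, see Ryu--Liu--Yin
\cite{RLY19}.

Superlinear convergence usually requires much more than a qualification
condition. The semismooth Newton method of Qi--Sun \cite{QS93} needs
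nonsingular generalized Jacobians. The interior-point method of
Luo--Sturm--Zhang \cite{LSZ98} for semidefinite programs needs strict
complementarity. In nonsmooth minimization, Mifflin--Sagastiz\'abal \cite{MS05}
obtain superlinear convergence of the serious steps under second-order
conditions, and Charisopoulos--Davis \cite{CD24} assume sharp growth and a known
optimal value. Regularity can be dispensed with when a semialgebraic problem is
given by explicit formulas, by Renegar's algebraic algorithm \cite{Ren92}, but a
splitting method has no access to such formulas.

We show here that, for \textit{subanalytic} data, neither regularity nor
formulas are needed. Let $x_n$ be the estimate held by an algorithm after $n$
oracle calls, all calls being counted. We say that $(x_n)$
\textit{converges to $\xb$ with order greater than one} if, for some $\theta>1$,
\begin{equation}\label{order}
\|x_n-\xb\|\le \exp(-\theta^n)\quad\mbox{for all large } n.
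\end{equation}
Theorem \ref{main} gives a single algorithm, using only the resolvents of $A$
and $B$, which achieves (\ref{order}) whenever $A$ and $B$ are subanalytic and
$A\esum B$ is maximal and has a zero. Theorem \ref{lower} shows that, for a
deterministic algorithm, $\theta$ must depend on the problem.
Theorem \ref{values} achieves (\ref{order}) for solvable subanalytic problems
(\ref{un}) from values of $f$ and projections onto $C$, when $f$ is finite on
$C$ and a relative interior point of $C$ is given.
Theorem \ref{uniform} is a worst-case bound: for compact subanalytic $C$ and a
subanalytic family of convex functions $C\to[0,1]$, an $\eps$-minimizer is found
with $O((\log\log(1/\eps))^{2d})$ values. For the class of all convex functions,
the number of calls must grow at least like $\log(1/\eps)$ \cite{NY83}.

These results describe what the oracles make possible. The constants are not
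estimated, and the algorithms are not proposed for practical use as they stand.

Several ingredients are borrowed. We regularize the sum as in
Attouch--Baillon--Th\'era \cite{ABT94}. A generic parameter makes the resulting
path regular, as in Chow--Mallet-Paret--Yorke \cite{CMY78} and
Bolte--Daniilidis--Lewis \cite{BDL11}. Extrapolation in a fractional power of
the path parameter is the idea of Morgan--Sommese--Wampler \cite{MSW92} for
analytic systems; see Basu--Mohammad-Nezhad \cite{BM24} for this
reparametrization of the semidefinite central path. Unknown parameters are found
by enumeration, in the spirit of Levin's universal search.

\section{Tools}

We collect what will be used about extended sums and subanalytic sets.

For a maximal monotone operator $A:\R^d\tos\R^d$ and $\lambda>0$, the
\textit{resolvent} $J_{\lambda A}=(I+\lambda A)^{-1}$ is nonexpansive. The
\textit{Yosida approximation} $A_\lambda=(I-J_{\lambda A})/\lambda$ is monotone
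and $(1/\lambda)$-Lipschitz, and $A_\lambda x\in A(x-\lambda A_\lambda x)$.
The \textit{$\eps$-enlargement} and the \textit{extended sum} are
\begin{gather*}
A^\eps x=\{u:\la v-u,y-x\ra\ge-\eps,\ \forall (y,v)\in A\},\\
(A\esum B)(x)=\bigcap_{\eps>0}\overline{A^\eps x+B^\eps x}.
\end{gather*}
If $f,g$ are proper lower semicontinuous convex functions with $f+g$ proper,
then, by \cite{RT02},
\begin{equation}\label{RT}
\partial f\esum\partial g=\partial(f+g).
\end{equation}

The next estimate is a quantitative form of the comparison between the extended
and variational sums (see \cite{RT02,Gar09}).

\begin{proposition}\label{yosida}
Let $A,B$ be maximal monotone, let $v\in(A\esum B)(z)$, and let
$\omega(\lambda)$ be the infimum of
\[
2\eps+\|y_1+y_2-v\|+\lambda(\|y_1\|^2+\|y_2\|^2)
\]
over $\eps>0$, $y_1\in A^\eps z$, $y_2\in B^\eps z$. Then $\omega(\lambda)\to0$
as $\lambda\searrow0$, and
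\[
\la A_\lambda x+B_\lambda x-v,x-z\ra\ge-\omega(\lambda)(1+\|x-z\|),
\quad\forall x\in\R^d.
\]
\end{proposition}

\proof
The limit follows from the definition of the extended sum.
With $u=A_\lambda x$ we have $\la u-y_1,x-\lambda u-z\ra\ge-\eps$, hence
\[
\la u-y_1,x-z\ra\ge-\eps+\lambda\la u-y_1,u\ra\ge-\eps-\lambda\|y_1\|^2.
\]
Add the corresponding inequality for $B$, replace $y_1+y_2$ by $v$ using the
Cauchy--Schwarz inequality, and take the infimum.
\cqfd

Throughout, \textit{subanalytic} means globally subanalytic. These sets are
obtained by products, Boolean operations and projections from the semialgebraic
sets and the graphs over $[-1,1]^n$ of functions analytic near this cube.
A map or an operator is subanalytic if its graph is; for an extended-valued
function we use the epigraph. A family $(g_\pi)$, indexed by a subset of some
$\R^l$, is subanalytic if $(\pi,x)\mapsto g_\pi(x)$ is.
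For (S1)--(S3) below see \cite{DM96}. Property (S4) is a weak form of the
preparation theorem of Parusi\'nski and Lion--Rolin, see \cite{DS02}.

\ps\noindent
(S1) A set defined from subanalytic sets by a first-order formula is
subanalytic. A subanalytic family of nonempty sets has a subanalytic selection.
For a subanalytic family of functions of one variable, there is a subanalytic
family of finite sets, of bounded cardinality, such that each function is
continuous and monotone on each complementary interval.

\ps\noindent
(S2) A bounded subanalytic curve $w$ satisfies $w(t)=W(t^{1/m})$ for small
$t>0$, with $m$ a positive integer and $W$ holomorphic near $0$.
Consequently, a positive subanalytic function of $t$ lies between $t^c$ and
$t^{-c}$ for some $c$ and all small $t$, and a subanalytic function which tends
to $0$ with $t$ is $O(t^\gamma)$ for some $\gamma>0$.

\ps\noindent
(S3) A subanalytic map on an open subset of $\R^n$ is $C^2$ outside a relatively
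closed subanalytic set of dimension less than $n$. Subanalytic maps do not
increase dimension, and $\dim(\overline E\setminus E)<\dim E$ for nonempty
subanalytic $E$. A subanalytic subset of $\R^n$ has dimension less than $n$ if
and only if it has measure zero, and it is then nowhere dense.

\ps\noindent
(S4) The domain of a positive subanalytic function $g(\pi,y)$, where $y\in\R$,
is covered by finitely many subanalytic sets on each of which
\[
\tfrac12\, c(\pi)|y-\zeta(\pi)|^\alpha\le g(\pi,y)
\le 2\,c(\pi)|y-\zeta(\pi)|^\alpha
\]
for some number $\alpha$ and subanalytic functions $c,\zeta$.

\ps
The following consequence says that, away from a bounded number of scales, a
subanalytic convex function is very close to a power. It is needed only for
Theorem \ref{uniform}.

\begin{proposition}\label{scales}
Let $(g_\pi)$ be a subanalytic family of finite convex functions on
$[0,+\infty[$, zero at $0$ and positive elsewhere. There are a finite set
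$E\subset[1,+\infty[$, constants $M$ and $\gamma\in{]0,1]}$, and sets
$\Sigma_\pi$ of at most $M$ positive numbers with the following property.
If $r>0$, $\Lambda\ge M$ and $[r/\Lambda,\Lambda r]\cap\Sigma_\pi=\emptyset$,
then for some $\beta\in E$
\[
|g_\pi(ur)/g_\pi(r)-u^\beta|\le\Lambda^{-\gamma},\quad\forall u\in[1,5].
\]
\end{proposition}

\proof
Put $b_\pi(y)=yg_\pi'(y)/g_\pi(y)$, using the right derivative. By convexity,
$b_\pi\ge1$. Apply (S4) to $g_\pi(y)$, $y>0$, and let $E_0$ consist of $0$ and
the exponents $\alpha$. Let $\Sigma_\pi$ consist of the positive numbers among
the boundary points of the fibers of the covering sets, the numbers
$|\zeta(\pi)|$, and the exceptional points given by (S1) for $b_\pi$. This is a
subanalytic family of sets of bounded cardinality.

Suppose $\Lambda>2$ and $[r/\Lambda,\Lambda r]$ misses $\Sigma_\pi$. This
interval lies in one fiber, and $|\zeta(\pi)|$ lies below or above it. So on
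$[2r/\Lambda,\Lambda r/2]$, the quantity $|y-\zeta(\pi)|$ is within a factor $2$
of $y$ or of $|\zeta(\pi)|$, respectively. Hence, for some $\beta\in E_0$, the
oscillation of $\log g_\pi(y)-\beta\log y$ there is at most a constant $M_0$.
Its derivative with respect to $\log y$ is the monotone function $b_\pi-\beta$,
so $|b_\pi(r)-\beta|\le M_0/\log(\Lambda/2)$.

The supremum of $\dist(b_\pi(r),E_0)$ over all such $(\pi,r)$ is therefore a
subanalytic function of $\Lambda$ which tends to $0$. By (S2) it is
$O(\Lambda^{-2\gamma})$ for some $\gamma\in{]0,1]}$. Apply this at $ur$,
$1\le u\le5$, with $\Lambda/5$ in place of $\Lambda$. Since $b_\pi\ge1$ is
continuous on $[r,5r]$ and $E_0$ is finite, for large $\Lambda$ we get
$b_\pi=\beta+O(\Lambda^{-2\gamma})$ on $[r,5r]$ with a single
$\beta\in E:=E_0\cap[1,+\infty[$. Integration gives the result.
\cqfd

\section{Superlinear splitting algorithm}

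We first describe an iteration which follows the solutions of an equation
$G(t,w)=a$ as $t\searrow0$, where $G:{]0,1[}\times\R^N\to\R^N$ and $a\in\R^N$.
A \textit{Newton step} for $G(t,\cdot)=a$ with increment $\delta>0$ replaces $v$
by
\[
v^+=v-D^{-1}(G(t,v)-a),
\]
where the $i$-th column of $D$ is $(G(t,v+\delta e_i)-G(t,v))/\delta$ and
$(e_i)$ is the canonical basis. If $D$ is singular we put $v^+=v$.
Given an integer $k\ge2$, set
\[
m=k!,\qquad q=km,\qquad s_j=64^{-2^j},\qquad t_j=s_j^m\qquad(j\ge0),
\]
so that $s_{j+1}=s_j^2$ and $t_j^k=s_j^q$. The passage from $w_j$ to $w_{j+1}$
is:
\begin{equation}\label{iter}
\left\{\begin{array}{l}
\sigma_i=s_j+is_j^q\quad\mbox{for } 0\le i<5q,\\[2pt]
v_i=\mbox{result of $6q^2$ Newton steps for $G(\sigma_i^m,\cdot)=a$,}\\
\qquad\ \mbox{started at $w_j$, with increment $s_j^q$,}\\[2pt]
w_{j+1}=\Pi(s_{j+1}),
\end{array}\right.
\end{equation}
where $\Pi$ is the polynomial of degree less than $5q$ with
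$\Pi(\sigma_i)=v_i$. Note that $\sigma_i\in[s_j,2s_j]$, and that the number of
evaluations of $G$ in (\ref{iter}) does not depend on $j$.

\ps
Now let $A,B$ be maximal monotone on $\R^d$. For an integer $p\ge1$, put
\[
G_p(t,x)=x+t^{-1}(A_\lambda x+B_\lambda x),\qquad\lambda=t^p.
\]
One evaluation of $G_p$ costs one resolvent of each operator. The equation
$G_p(t,x)=a$ has a unique solution $w(t)$, namely the fixed point of the
contraction
\begin{equation}\label{contr}
x\mapsto(\lambda ta+J_{\lambda A}x+J_{\lambda B}x)/(2+\lambda t),
\end{equation}
and $\|x-w(t)\|\le\|G_p(t,x)-a\|$ by strong monotonicity.

Fix a sequence $(p_k,a_k)_{k\ge2}$ in which each pair formed by a positive
integer and a rational point of $[-1,1]^d$ occurs infinitely often.
The algorithm performs the following \textit{runs}, for $k=2,3,\ldots$, with
$G=G_{p_k}$ and $a=a_k$.

\ps\noindent
\textit{Run $k$.} Iterate (\ref{contr}) with $t=t_0$, starting from $0$, until a
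point $w_0$ with $\|G(t_0,w_0)-a\|\le t_0^k$ is found. Then apply (\ref{iter})
for $j=0,1,\ldots$, and pass to run $k+1$ as soon as one of these tests fails:
\[
\mbox{(T1)}\quad\|w_{j+1}-w_j\|\le s_j,\qquad\qquad
\mbox{(T2)}\quad\|G(t_{j+1},w_{j+1})-a\|\le1.
\]

\noindent
The estimate $x_n$ is the last point $w_j$ obtained within the first $n$
resolvent evaluations, or $0$ if there is none yet.

\begin{theorem}\label{main}
Let $A,B:\R^d\tos\R^d$ be subanalytic maximal monotone operators. Assume that
$T=A\esum B$ is maximal monotone and that $\Scal=T^{-1}(0)$ is nonempty.
Then $(x_n)$ converges with order greater than one to a point of $\Scal$.
\end{theorem}

The main step is a statement about (\ref{iter}) in which $G$ need be neither
monotone nor continuous.

\begin{proposition}\label{cont}
Let $G:{]0,1[}\times\R^N\to\R^N$ be subanalytic. There is a nowhere dense set
$Z\subset\R^N$ with the following property. Let $a\notin Z$ and let $w$ be a
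bounded subanalytic curve such that $G(t,w(t))=a$ for small $t>0$. Then, for all
large $k$, the inequality $\|w_0-w(t_0)\|\le t_0^k$ implies
\[
\|w_j-w(t_j)\|\le t_j^k\quad\mbox{and}\quad\|w_{j+1}-w_j\|\le s_j,
\quad\forall j\ge0.
\]
\end{proposition}

\proof
(i) \textit{The path is regular.}
Let $\Omega$ be the open subanalytic set of points near which $G$ is $C^2$ and
at which $\partial_wG$ is invertible. Let $E$ be the image of the complement of
$\Omega$ under the map $(t,w)\mapsto(t,G(t,w))$. It consists of the image of the
set where $G$ is not $C^2$ and of critical values. So $\dim E\le N$, by (S3) and
Sard's theorem. Put $Z=\{a:(0,a)\in\overline E\}$. Since
$\{0\}\times Z\subset\overline E\setminus E$, the set $Z$ is nowhere dense.
If $a\notin Z$, then $(t,w(t))\in\Omega$ for small $t$.

\ps
(ii) \textit{Newton steps contract.}
Consider the closed ball centered at $(t,w(t))$ whose radius is half the
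distance to $\R^{N+1}\setminus\Omega$. By (S1) and (S2) there is $c\ge1$ such
that, for small $t$, this radius is at least $t^c$ and the norms of
$\partial_w^2G$ and $(\partial_wG)^{-1}$ are at most $t^{-c}$ on the ball.

Let $b=2c+2$, $\|v-w(t)\|\le t^b$ and $\delta\le t^b$. For $v'$ on the segment
$[w(t),v]$,
\[
\|D-\partial_wG(t,v')\|\le(1+\sqrt N)\,t^{c+2},
\]
so $D$ is invertible and $\|D^{-1}\|\le2t^{-c}$ for small $t$. Now
$v^+-w(t)$ is the mean of $D^{-1}(D-\partial_wG(t,v'))(v-w(t))$ over the
segment. Hence, for small $t$,
\begin{equation}\label{newton}
\|v^+-w(t)\|\le t\,\|v-w(t)\|.
\end{equation}

\ps
(iii) \textit{Extrapolation.}
By (S2), $w(t)=W(t^{1/m_0})$, where $W$ is holomorphic and bounded by some $M$
near $0$. For large $k$, the quotient $m/m_0$ is a large integer. So
$y(s):=w(s^m)=W(s^{m/m_0})$ extends holomorphically to $|s|\le1/2$ with the same
bound $M$. Cauchy's inequalities give
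\begin{equation}\label{cauchy}
\|y^{(l)}(s)\|\le l!\,4^lM\quad\mbox{for } 0\le s\le1/4 .
\end{equation}
All the conditions on $k$ below are independent of $j$, because $s_j\le1/64$.

Write $s=s_j$ and assume $\|w_j-y(s)\|\le s^q$. By (\ref{cauchy}), for large
$k$,
\[
\|w_j-y(\sigma_i)\|\le(1+20qM)s^q\le s^{q/2}\le(\sigma_i^m)^b .
\]
The increment $s^q$ satisfies the same bound, and $\sigma_i^m\le32^{-m}$ is
small. So (\ref{newton}) applies to every Newton step. As $\sigma_i^m\le s$,
it yields $\|v_i-y(\sigma_i)\|\le s^{6q^2}$.

The nodes are at least $s^q$ apart, so each Lagrange basis polynomial has
modulus at most $s^{-5q^2}$ at $s^2$. Interpolating the exact values
$y(\sigma_i)$ would give at $s^2$ an error at most $4^{5q}M(2s)^{5q}$, by
(\ref{cauchy}) and the usual remainder formula. Since $8s\le s^{1/2}$, we obtain
for large $k$
\[
\|w_{j+1}-y(s^2)\|\le5q\,s^{q^2}+Ms^{5q/2}\le s^{2q}=t_{j+1}^k .
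\]
This proves the first assertion by induction. Finally,
$\|y(s^2)-y(s)\|=O(s^{m/m_0})$, with a constant depending only on $W$. So
$\|w_{j+1}-w_j\|\le s/2+2s^q\le s$ for large $k$.
\cqfd

\noindent{\bf Proof of Theorem \ref{main}. }
(i) \textit{Some run never stops.}
Let $z\in\Scal$ and let $\omega$ be given by Proposition \ref{yosida} with
$v=0$. It is subanalytic by (S1) and tends to $0$. By (S2) there is an integer
$p$ such that $\omega(t^p)\le t$ for small $t$. For any $a$, the solution $w(t)$
of $G_p(t,\cdot)=a$ is subanalytic, and Proposition \ref{yosida} gives, for
small $t$,
\[
\la a-w(t),w(t)-z\ra\ge-1-\|w(t)-z\|.
\]
Thus $w(t)$ is bounded as $t\searrow0$.

Choose a rational $a\in[-1,1]^d$ outside the set $Z$ attached to $G_p$, and a
large $k$ with $(p_k,a_k)=(p,a)$. If run $k$ is reached, then
$\|w_0-w(t_0)\|\le t_0^k$ and Proposition \ref{cont} applies. So (T1) always
holds. Test (T2) also holds if $k\ge p+2$, because $G_p(t,\cdot)$ is
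$3t^{-p-1}$-Lipschitz and $\|w_j-w(t_j)\|\le t_j^k$.

\ps
(ii) \textit{A run which never stops gives the conclusion.}
By (T1), its points converge to some $\xb$, with $\|w_j-\xb\|\le2s_j$.
Let $\lambda_j$ be the value of $\lambda$ at $t_j$. By (T2),
\[
A_{\lambda_j}w_j+B_{\lambda_j}w_j=t_j(G(t_j,w_j)-w_j)\to0.
\]
Passing to the limit in Proposition \ref{yosida}, we get $\la v,z-\xb\ra\ge0$
for all $(z,v)\in T$. Since $T$ is maximal, $\xb\in\Scal$.

The earlier runs and the computation of $w_0$ use a finite number $n_0$ of
calls, and each later iteration uses a fixed number $n_1$ of calls. Hence
$\|x_n-\xb\|\le2\cdot64^{-2^j}$ for $n\ge n_0+jn_1$, and (\ref{order}) holds
for $1<\theta<2^{1/n_1}$.
\cqfd

By (\ref{RT}), maximality is automatic for subdifferentials, which gives:

\begin{coro}\label{cor}
Let $f,g:\R^d\to\Rex$ be proper lower semicontinuous convex subanalytic
functions such that $f+g$ is proper and attains its minimum. Applied to
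$\partial f$ and $\partial g$, the algorithm converges with order greater than
one to a minimizer of $f+g$.
\end{coro}

\begin{remark}
{\rm
Hypothesis (H2) of \cite{LN13} requires, at each solution and for
$\eps=\lambda_n^{1/3}$, approximate multipliers of norm $O(1/\eps)$. It implies
$\omega(\lambda_n)=O(\lambda_n^{1/3})$ along the step sizes. Here the definition
of the extended sum gives $\omega\to0$, and subanalyticity turns this into a
power bound, whose exponent need not be known. Unlike the theorem of
\cite{LN13}, ours is finite-dimensional and uses the resolvent of $B$.
}
\end{remark}

\begin{ex}
{\rm
Consider the minimization of $\la c,X\ra$ over $L\cap K$, where $L$ is an affine
space of symmetric matrices and $K$ is the positive semidefinite cone. Take
$f=\la c,\cdot\ra+\delta_L$ and $g=\delta_K$. These functions are semialgebraic,
and the resolvents are $X\mapsto P_L(X-\lambda c)$ and $P_K$, where $P$ denotes
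projection. Corollary \ref{cor} applies as soon as an optimal matrix exists.
Slater's condition and strict complementarity may fail, the solution set may be
unbounded, and the duality gap may be positive or infinite.
}
\end{ex}

\section{Optimality of the rate}

The order $\theta$ cannot be chosen independently of the problem, even on the
line and for strongly convex functions. As in Brent--Winograd--Wolfe
\cite{BWW73}, we perturb the data by polynomials which vanish at the previous
queries.

\begin{theorem}\label{lower}
Let $\theta>1$. Consider any deterministic algorithm which evaluates the
resolvents of $\partial f$ and $\partial g$ at points and with step sizes of its
choice. There are subanalytic strongly convex functions $f,g:\R\to\R$, with
Lipschitz derivatives, for which its estimates satisfy
$|x_n-\xb|>\exp(-\theta^n)$ for all large $n$, where $\xb$ minimizes $f+g$.
\end{theorem}

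\proof
Fix $1<\rho<\theta$ and an odd integer $m\ge3$ such that
\[
\kappa:=1-\frac1\rho-\frac1{m(\rho-1)}>0 .
\]
For a real power series $R=\sum r_i\sigma^i$, put $\|R\|=\sum|r_i|2^i$. This
norm is submultiplicative. Let $\mathcal P$ be the Banach space of series of
finite norm which vanish at $\pm1$ and have no terms of degrees $1,\ldots,m-1$.
We regard them as functions on $[-1,1]$, extended by $0$ to $\R$. Since
$|R'(\sigma)|\le\|R\|\sigma^{m-1}$ on $[-1,1]$, an element of the unit ball of
$\mathcal P$ is a $(1/3)$-Lipschitz function of $u=\sigma^m$.

For $Y,W$ in this unit ball, define $f,g$, up to constants, by
\[
f'(u+Y(\sigma))=u+W(\sigma),\qquad g'(u+Y(\sigma))=u-W(\sigma).
\]
The slopes of $f'$ and $g'$ lie in $[1/2,2]$. The functions $f,g$ are
subanalytic, being analytic in $\sigma$ on $[-1,1]$ and quadratic outside.
The minimizer of $f+g$ is $Y(0)$. A call at $y$ with step size $\lambda$ returns
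$u+Y(\sigma)$, where $\sigma$ is the solution of
$(1+\lambda)u+Y(\sigma)\pm\lambda W(\sigma)=y$. The sign is $+$ for $f$ and $-$
for $g$. This solution satisfies
\begin{equation}\label{far}
|\sigma|^m\ge\frac34\,\frac{|y-Y(0)\mp\lambda W(0)|}{1+\lambda}.
\end{equation}

Put $\beta_n=\exp(-D\rho^n)$, with $D$ to be chosen large. Start from $Y=W=0$
and the nodes $\sigma_{-1}=-1$, $\sigma_0=1$. Suppose that $n-1$ calls have been
answered, producing nodes $\sigma_i\in[-1,1]$ with $|\sigma_i|^m\ge\beta_i/3$
for $1\le i<n$. These answers determine $x_{n-1}$ and the next call
$(y,\lambda,\pm)$. Let
\[
P(\sigma)=\prod_{i=-1}^{n-1}(1-\sigma/\sigma_i),
\]
let $Q$ be the Taylor polynomial of degree $m-1$ of $1/P$ at $0$, and put
$R_n=PQ$. Then $R_n\in\mathcal P$, $R_n(0)=1$, and $R_n$ vanishes at all the
nodes. With $\mu=\min|\sigma_i|$, the coefficient of degree $l$ of $1/P$ is at
most $((n+1)/\mu)^l$ in modulus. Therefore
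\[
\|Q\|\le\left(\frac{2n+2}{\mu}\right)^m\le\frac{3(2n+2)^m}{\beta_{n-1}},
\qquad
\|P\|\le3^{n+1}\prod_{i=1}^{n-1}(3/\beta_i)^{1/m}.
\]
It follows that $\beta_n\|R_n\|\le\exp(-\kappa D\rho^n+cn)$, where $c$ depends
only on $m$. We can thus fix $D$ in advance so that, for all $n\ge1$,
\begin{equation}\label{small}
2\beta_n\|R_n\|\le2^{-n},\qquad\beta_{n+1}\le\beta_n/10 .
\end{equation}

Add $l\beta_n(R_n,\pm R_n)$ to $(Y,W)$, where $l\in\{0,1,2\}$ and the sign is
that of the call. This shifts both $Y(0)$ and
$(Y(0)\pm\lambda W(0))/(1+\lambda)$ by $l\beta_n$. Each of the requirements
\[
|x_{n-1}-Y(0)|\ge\beta_n/2,\qquad
|y-Y(0)\mp\lambda W(0)|\ge(1+\lambda)\beta_n/2
\]
excludes at most one value of $l$, so we can satisfy both. By (\ref{small}), $Y$
and $W$ remain in the unit ball. Answer the call with the new functions. Let
$\sigma_n$ be the corresponding $\sigma$ if $|\sigma|\le1$, and $\sigma_n=1$
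otherwise. By (\ref{far}), $|\sigma_n|^m\ge\beta_n/3$, so the induction
continues.

By (\ref{small}), $Y$ and $W$ converge in $\mathcal P$. Later perturbations
vanish at earlier nodes and outside $[-1,1]$, so all the answers are correct for
the limit functions. Their minimizer $\xb$ satisfies
\[
|x_{n-1}-\xb|\ge\beta_n/2-2\sum_{i>n}\beta_i\ge\beta_n/4 .
\]
Since $\rho<\theta$, this exceeds $\exp(-\theta^{n-1})$ for large $n$.
\cqfd

\section{Algorithms using function values}

We return to (\ref{un}), with $f$ finite on $C$ but with no access to its
resolvent. Subgradients alone cannot give superlinear convergence. Indeed, for
$f(x)=|x-z|$ the oracle may always answer $\pm1$. A deterministic algorithm then
has at most $2^n$ possible estimates after $n$ calls, so by the Borel--Cantelli
lemma, for almost every $z$, $|x_n-z|\ge3^{-n}$ for all large $n$.
Function values, on the other hand, are sufficient. In the next theorem $f$ may
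be discontinuous and may have no subgradient at the solutions.

\begin{theorem}\label{values}
There is a deterministic algorithm, which is given a point of the relative
interior $\ri C$ and uses only projections onto $C$ and values of $f$ at points
of $C$, with the following property. If $C\subset\R^d$ is closed, convex and
subanalytic, and $f:C\to\R$ is convex, lower semicontinuous, subanalytic and
attains its minimum, then the estimates converge with order greater than one to
a minimizer.
\end{theorem}

\proof
We may suppose that the given point is $0$. Let $x^*$ be a minimizer and
$f^*=f(x^*)$. We replace the minimization by a square system of equations
between values, to which Proposition \ref{cont} applies.

\ps
(i) \textit{The system.} For an integer $p\ge1$ and $0<t<1$, put
\[
\psi(x)=f(P_Cx)+t\|x\|^2+t^{-p}\,\dist(x,(1-t)C),\qquad
h_1=t^{p+6},\quad h_{i+1}=h_i^3 .
\]
A value of $\psi$ costs two projections and one value of $f$. There is one real
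unknown $w_\nu$ for each binary word $\nu$ of length less than $d$, including
the empty word. Thus $N=2^d-1$. To each word $\nu$ of length $i\le d$ we attach
a point $X_\nu\in\R^i$, recursively: if $\nu$ has length $i-1$, then
\[
X_{\nu0}=(X_\nu,w_\nu),\qquad X_{\nu1}=(X_\nu,w_\nu+h_i).
\]
Completing words with zeros up to length $d$, define the subanalytic map
\[
G_p(t,w)_\nu=\big(\psi(X_{\nu10\ldots0})-\psi(X_{\nu00\ldots0})\big)/h_{d+1}.
\]
Put also $x(w)=P_CX_{0\ldots0}$. This map is nonexpansive and independent of
$t$ and $p$.

\ps
(ii) \textit{Local properties of $\psi$.}
Let $z_t$ minimize $f+t\|\cdot\|^2$ over $(1-t)C$. Comparison with $(1-t)x^*$
gives
\begin{equation}\label{zt}
\psi(z_t)=f(z_t)+t\|z_t\|^2\le f^*+t\,(f(0)-f^*+\|x^*\|^2),
\end{equation}
so $z_t$ is bounded. Let $V$ be the linear span of $C$, and let $C$ contain the
ball of $V$ with center $0$ and radius $2\rho$. On the ball $U_t$ of $\R^d$ with
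center $z_t$ and radius $\rho t$, we have $P_Cx=P_Vx\in\ri C$. Hence
$f\circ P_C$ is convex and Lipschitz on $U_t$. By (S2), we can fix $p$ such that
$f\circ P_C+t\|\cdot\|^2$ is $t^{-p}$-Lipschitz on $U_t$ for small $t$.

On $U_t$, the function $\psi$ is then Lipschitz with constant $L=2t^{-p}$, and
$\psi-t\|\cdot\|^2$ is convex. Moreover $z_t$ minimizes $\psi$ on $U_t$, because
the projection onto $(1-t)C$ maps $U_t$ into itself and does not increase
$\psi$.

\ps
(iii) \textit{The system has a solution near $z_t$.}
Let $t$ be small, so that the cube $Q=z_t+[-t^2,t^2]^d$ lies in $U_t$. Let
$\psi^i$ be the function of the first $i$ coordinates obtained by minimizing
$\psi$ over the other coordinates in $Q$. Thus $\psi^0=\psi(z_t)$ and
$\psi^d=\psi$. Each $\psi^i$ is $L$-Lipschitz and $\psi^i-t\|\cdot\|^2$ is
convex. So $\psi^i(X,\cdot)$ has a unique minimizer $\mu_i(X)$, which is
continuous in $X$.

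For $\xi\in[0,1]^N$ define recursively, for $\nu$ of length $i-1$,
\[
w_\nu=\mu_i(X_\nu)-\xi_\nu h_i .
\]
We claim that $X_{\nu0}$ and $X_{\nu1}$ are within $t^2/2$ of the first $i$
coordinates of $z_t$, and that
\begin{equation}\label{step}
0\le\psi^i(X_{\nu e})-\psi^{i-1}(X_\nu)\le Lh_i,\qquad e=0,1.
\end{equation}
Indeed, by induction $\psi^{i-1}(X_\nu)\le\psi^0+dLh_1=\psi^0+2dt^6$. The left
side is the value of $\psi^i$ at $(X_\nu,\mu_i(X_\nu))$. By strong convexity,
this point is within $(2dt^5)^{1/2}\le t^2/4$ of the first $i$ coordinates of
$z_t$. The points $X_{\nu e}$ are within $h_i$ of it, which proves the claim.

If $\xi_\nu=0$, then $X_{\nu0}=(X_\nu,\mu_i(X_\nu))$, so
$\psi^i(X_{\nu1})-\psi^i(X_{\nu0})\ge th_i^2$. By (\ref{step}), completing the
two words with zeros changes this difference by at most
$dLh_{i+1}\le2dt^6h_i^2$. As $h_{d+1}\le t^6h_i^2$, we get $G_p(t,w)_\nu\ge1$.
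In the same way, $\xi_\nu=1$ gives $G_p(t,w)_\nu\le-1$.

The map $\xi\mapsto G_p(t,w)$ is continuous. By the Poincar\'e--Miranda theorem,
it takes every value $a\in[-1,1]^N$. For fixed $a$, (S1) now provides a
subanalytic curve $w(t)$ of solutions for which all the $X_\nu\in\R^d$ are
within $t^2/2$ of $z_t$ and $\psi(X_{0\ldots0})\le\psi(z_t)+t$. This curve is
bounded. Since $f\circ P_C\le\psi$, inequality (\ref{zt}) and the Lipschitz
bound give a constant $c$ such that, for small $t$,
\begin{equation}\label{val}
\|w-w(t)\|\le t^{p+3}\quad\Longrightarrow\quad f(x(w))\le f^*+ct .
\end{equation}

\ps
(iv) \textit{The algorithm.}
Choose $(p_k,a_k)$ as before, now with $a_k\in[-1,1]^N$, and fix a dense
sequence $(y_i)_{i\ge0}$ in $\R^d$. For $k=2,3,\ldots$, apply (\ref{iter}) to
$G_{p_k}$ and $a_k$, starting in turn from each of the finitely many points of
$(t_0^k/N)\mathbb Z^N$ of norm at most $k$. Abandon a run as soon as (T1) or
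the following test fails:
\[
\mbox{(T3)}\quad f(x(w_{j+1}))\le\min_{i\le j}f(P_Cy_i)+s_{j+1}.
\]
Here $w_j\in\R^N$ again denotes the $j$-th iterate. The estimate is the last
point $x(w_j)$ obtained.

Take $p$ as in (ii), a rational $a\in[-1,1]^N\setminus Z$, and a large $k$ with
$(p_k,a_k)=(p,a)$. One of the starting points is within $t_0^k$ of $w(t_0)$.
By Proposition \ref{cont} and (\ref{val}), its run passes all the tests, since
$ct_j\le s_j$ for large $k$. So some run never stops.

In any such run, (T1) gives $\|x(w_j)-\xb\|\le2s_j$ for some $\xb\in C$. By (T3)
and lower semicontinuity, $f(\xb)\le\inf_if(P_Cy_i)$. This infimum is $f^*$,
because $(P_Cy_i)$ is dense in $C$, $f$ is continuous at the points of $\ri C$,
and its infimum over $\ri C$ is $f^*$. Each iteration uses a bounded number of
calls, so (\ref{order}) follows as before.
\cqfd

In the preceding theorems, the number of calls spent before fast convergence
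begins is not controlled. Our last result is uniform and involves no
enumeration. It applies, for instance, to all semialgebraic convex functions
from $C$ into $[0,1]$ described by a bounded number of polynomials of bounded
degree, whatever the coefficients.

\begin{theorem}\label{uniform}
Let $C\subset\R^d$ be a nonempty compact convex subanalytic set. There is a
deterministic algorithm, depending only on $C$, which, given $0<\eps\le1/16$ and
access to the values of a convex function $f:C\to[0,1]$, returns $x\in C$ with
$f(x)\le\inf f+\eps$. For every subanalytic family of such functions there is
$K$ such that, for all $\eps$ and all members of the family, it uses at most
$K(\log\log(1/\eps))^{2d}$ values.
\end{theorem}

\proof
We first treat a convex function $\varphi:[0,1]\to[0,1]$ whose values are known
only within $\delta=\eps^{18}$. The method combines Schr\"oder's classical
device for multiple roots with an acceptance test in the style of Abbott
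\cite{Abb14}.

\ps
(i) \textit{Regularization.}
Let $I=[\eps/4,1-\eps/4]$ and $\eta=\eps^3$, so that $\delta=\eta^6$.
By convexity, $\varphi$ is $(4/\eps)$-Lipschitz on $I$ and
$\min_I\varphi\le\inf\varphi+\eps/2$. Put
\[
\phi(y)=\varphi(P_Iy)+(5/\eps)\,\dist(y,I)+\eta y^2,\qquad y\in\R .
\]
Then $\phi(y)-\eta y^2$ is convex, and the minimizer $z$ of $\phi$ lies in $I$.
If $|x-z|\le\eta$, then
$\varphi(P_Ix)\le\min_I\varphi+\eta+4\eta/\eps\le\inf\varphi+\eps$.
So it suffices to locate $z$ within $\eta$.

\ps
(ii) \textit{The iteration.}
A pair $(x',r')$ with $r'\ge\eta^2$ is \textit{accepted} if the computed values
satisfy $\phi(x'\pm r')>\phi(x'\pm r'/2)+2\delta$ for both signs. Acceptance
implies $|x'-z|\le r'$. Conversely, $|x'-z|\le r'/2$ implies acceptance, because
the true differences are then at least $\eta r'^2/4>4\delta$.

We maintain a pair $(x,r)$ with $|x-z|\le r$, initially $(0,1)$. While $r>\eta$,
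we replace it by an accepted candidate of least radius. The candidates are the
pairs $(x+ir/2,r/2)$, $i=-2,\ldots,2$, one of which is always accepted, and the
pairs $(x',\sqrt\tau\,r)$, where $\tau=2^{-2^l}\ge\eta$, $l\ge1$, and $x'$ is
one of the following three points:

\ps\noindent
(a) the abscissa at which the extended chords of $\phi$ over $[x-3r,x-2r]$ and
$[x+2r,x+3r]$ meet;

\noindent
(b) for each sign, with $h=\pm\tau r$, the zero of the affine function which
agrees at $x\pm2r$ and $x\pm3r$ with
\[
H(y)=\frac{\phi(y+h)-\phi(y)}{\phi(y+2h)-2\phi(y+h)+\phi(y)}.
\]
Computed values are used throughout, and undefined candidates are discarded.
An iteration costs $O(\log\log(1/\eps))$ values.

\ps
(iii) \textit{The number of iterations.}
Let $\varphi$ range over a subanalytic family. All constants below depend only
on this family. With $\eps$ and the sign as additional parameters, the functions
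$g_\pm(r)=\phi(z\pm r)-\phi(z)$ satisfy the hypotheses of Proposition
\ref{scales}. Let $\Sigma$ be the union of their two exceptional sets and
$\{\eta,1\}$, and put
\[
\Delta=\min_{\sigma\in\Sigma}|\log_2(r/\sigma)|\le\log_2(1/\eta).
\]
Suppose that $\Delta$ exceeds a large constant. Take $\Lambda=2^{\Delta/2}$ and
$l$ with $2^l\le\gamma\Delta/6<2^{l+1}$. Then $\tau\ge\eta$ and
$\Lambda^{-\gamma}\le\tau^3$. Also $g_\pm(r)\ge\eta r^2\ge\eta^3$, so
$\delta\le\tau^3g_\pm(r)$. For $1\le u\le5$, the computed value at $z\pm ur$ is
therefore
\[
\phi(z)+g_\pm(r)\big(u^{\beta_\pm}+O(\tau^3)\big),\qquad\beta_\pm\in E.
\]
All the points used in (a) and (b) are of this form.

If $\beta_+=\beta_-=1$, the two chords, in the coordinate $u=(y-z)/r$, are
\[
\phi(z)+g_\pm(r)\big(\pm(1+O(\tau^3))u+O(\tau^3)\big).
\]
They meet at $u=O(\tau^3)$, whatever the ratio $g_+(r)/g_-(r)$.
If one of the exponents is $\beta>1$, then on that side the numerator and the
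denominator of $H(z\pm ur)$, divided by $g_\pm(r)$, are
\[
\beta u^{\beta-1}\tau+O(\tau^2)\quad\mbox{and}\quad
\beta(\beta-1)u^{\beta-2}\tau^2+O(\tau^3).
\]
Since $E$ is finite, $(\beta-1)\tau H(z\pm ur)=u+O(\tau)$. The two values of $u$
in (b) differ by $1$, so the affine function vanishes at $u=O(\tau)$.

In both cases some candidate has $|x'-z|=O(\tau r)$. For large $\Delta$ this is
at most $\sqrt\tau\,r/2$, so the candidate is accepted, and $\log_2(1/r)$
increases by at least $2^{l-1}\ge\gamma\Delta/24$. Since the increase is always
at least $1$, it is at least $c(1+\Delta)$ in every iteration, for some $c>0$.

Thus, between two consecutive points of $\Sigma$, the quantity $1+\Delta$ grows
geometrically until $r$ passes their geometric mean, and then decreases
geometrically. Each such interval takes $O(\log\log(1/\eps))$ iterations.
As $\Sigma$ has bounded cardinality, $O((\log\log(1/\eps))^2)$ values are used
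in all.

\ps
(iv) \textit{Induction on $d$.}
We prove the bound for subanalytic families of pairs $(C,f)$, the set being
known to the algorithm. For $d=0$, one value suffices. For $d\ge1$, let
$[\alpha_0,\alpha_1]$ be the range of the first coordinate on $C$, and put
\[
\varphi(y)=\inf\{f(x):x\in C,\ x_1=(1-y)\alpha_0+y\alpha_1\},\qquad 0\le y\le1.
\]
These functions are convex, take values in $[0,1]$, and form a subanalytic
family. Apply (i)--(iii) with accuracy $\eps/2$. Each value of $\varphi$ is
obtained within $(\eps/2)^{18}$ by the algorithm in dimension $d-1$, applied to
the corresponding slice. The slices and the restrictions of $f$ also form a
subanalytic family, so this costs $O((\log\log(1/\eps))^{2d-2})$ values.
A last minimization on the selected slice, with accuracy $\eps/2$, gives the
required point.
\cqfd

\end{document}
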